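# Filtering with Subquadratic Memory under Gaussian Designs: White-Noise Equivalence and Exact Risk for Lipschitz Nonlinear Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensemble filters scale to a high dimension $p$ because they carry a few particles, rather than a covariance matrix, between stages. We determine the cost of this economy over all filters that carry $o(p^2)$ bits, whatever they compute within a stage. The state follows arbitrary Lipschitz dynamics with Gaussian noise. No contraction, log-concavity or independence between coordinates is assumed. Each of a fixed number of stages supplies order $p$ noisy linear measurements with an independent Gaussian design, and $p\to\infty$. When a scalar potential has a limit with a unique minimizer at each stage, we prove that such a memory is at best equivalent, up to $o(p)$ in relative entropy, to observing the states in white noise. The minimizers are the signal-to-noise ratios. This gives the exact optimal mean squared error, which is attained, without regard to computing time, by storing only the past analysis means. For linear dynamics with a normal propagator and isotropic noise, we find the exact observation rate below which all these filters diverge although the Kalman filter stays bounded. If the data are read once, in mini-batches of size $o(p)$, each measurement contributes at most half a nat asymptotically.

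## 1 Introduction

The states tracked in modern data assimilation are too large for their covariance matrices to be stored. The ensemble Kalman filter (EnKF; Evensen, 1994) responds by keeping a small set of particles. Stochastic gradient Langevin dynamics (Welling and Teh, 2011) deals with large samples by reading mini-batches. The Langevinized EnKF of Zhang, Song and Liang (2021) joins the two devices, with the aim of recovering the filtering distribution when both the dimension and the sample size are large.

The convergence theorem of Zhang et al. assumes strong log-concavity and a sufficiently large ensemble, whereas their case for scalability rests on a small one. This leaves a basic question. How accurate can a filter be, for nonlinear dynamics, if it must compress the past into much less than a $p\times p$ matrix?

We study this question for their dynamic system,
$$
\begin{aligned}
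x_t&=g(x_{t-1})+u_t, & u_t&\sim N(0,U_t),\\
y_t&=H_tx_t+\eta_t, & \eta_t&\sim N(0,rI_{N_t}),
\end{aligned}\tag{1}
$$
for $t=1,\dots,T$, with $x_t\in\mathbb R^p$ and $x_0=0$. Our standing assumptions are as follows.

- The Lipschitz constant of $g$, the norms $\|U_t\|$ and the ratio $\|g(0)\|^2/p$ are bounded in $p$. They need not be small.
- The matrices $H_t$ have independent $N(0,1/p)$ entries. Each arrives with $y_t$ and cannot be read again at a later stage.
- The number $T$ and the variance $r>0$ are fixed, and $N_t/p\to\alpha_t\in(0,\infty)$ as $p\to\infty$.

We write $D_t=(H_t,y_t)$, and call $p^{-1}E\|\hat x_t-x_t\|^2$ the risk of an estimate $\hat x_t$.

Our goal is the exact optimal risk among filters with $o(p^2)$ bits of memory. Under a generic uniqueness condition, we show that the best such filter behaves as if it had observed
$$
w_t=\sqrt{s_t}\,x_t+\xi_t,\qquad \xi_t\sim N(0,I_p),\tag{2}
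$$
with independent noises $\xi_t$ and explicit constants $s_t$. The statement concerns the posterior of the whole trajectory, up to $o(p)$ in relative entropy. It allows coordinates to interact arbitrarily and posteriors to be multimodal.

The paper proceeds as follows. Section 2 defines the class of filters and reviews earlier work. Section 3 presents the equivalence, first for an inverse problem and then for data assimilation. Section 4 draws consequences for dynamic learning, and Section 5 discusses the limitations. Formal statements and proofs are in the Appendix.

## 2 What Does a Scalable Filter Remember?

We impose one restriction on a filter, namely the size of what it passes to the next stage.

**Algorithm 1** (A filter with $B$ bits of memory)

0. (Initialization) Draw a seed $\mathsf U$, independent of the system, and fix $M_0$. For $t=1,\dots,T$, do steps 1–2.
1. (Analysis) Output any measurable function $\hat x_t$ of $(\mathsf U,M_{t-1},D_t)$.
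2. (Compression) Store any measurable function $M_t\in\{0,1\}^B$ of $(\mathsf U,M_{t-1},D_t)$.

Computation within a stage is unlimited, and tables computed from the model are free. A method that retains $k$ particles at $b$ bits per coordinate has $B=kpb$. The class $B=o(p^2)$ therefore contains the EnKF, particle filters and the Langevinized EnKF whenever $kb=o(p)$. This holds with any localization or inflation, and with any number of Langevin iterations within a stage.

The closest earlier work is Manoel, Krzakala, Tramel and Zdeborová (2017). For a static parameter with independent coordinates, they derived the recursion that (4) below generalizes. They showed that it describes the best streaming procedure among those that retain only coordinatewise marginals. Celentano, Montanari and Wu (2020) proved exact lower bounds for another restricted class, the first-order methods.

Lower bounds for general memory-bounded algorithms include those of Sharan, Sidford and Valiant (2019), Dagan, Kur and Shamir (2019), and Dudeja and Hsu (2024). OpenAI (2026) showed that $O(p^2)$ bits force $\Omega(p\log(1/\epsilon))$ samples for accuracy $\epsilon$ in one-pass noiseless Gaussian regression. These works treat static parameters and bound orders of magnitude. We know of no earlier exact risk formula over all memory-bounded filters for interacting nonlinear dynamics.

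## 3 White-Noise Equivalence

### 3.1 Linear Inverse Problem

Take $T=1$ and drop the stage index. Suppose that $p^{-1}I(x;\sqrt s\,x+\xi)$ converges to $I(s)$, and set
$$
\Phi(s)=I(s)+\frac12\Big\{rs-\alpha+\alpha\log\frac{\alpha}{rs}\Big\}.\tag{3}
$$
For priors with independent coordinates, $p^{-1}I(x;D)\to\min\Phi$. This is the replica formula, proved by Reeves and Pfister (2019) and Barbier, Macris, Dia and Krzakala (2020). Theorem S1 in the Appendix extends it to Lipschitz images of Gaussian vectors when the minimizer is unique.

At the minimizer, the two terms of (3) have different meanings. The first is information that the posterior mean retains. The second is tied to the individual entries of $H$, and we prove that every summary of $o(p^2)$ bits loses it. We prove also that what remains has the form of a white-noise observation. This last fact lets us repeat the argument at the next stage, whatever $g$ does in between.

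### 3.2 Data Assimilation with Linear Measurement Equation

Let $\omega$ be the standard Gaussian vector that drives the states, so that each $x_t$ is a Lipschitz function of $\omega$. For the observations (2), let
$$
J_t(s_1,\dots,s_t)=\lim_{p\to\infty}p^{-1}I(\omega;w_{1:t}),\qquad J_0=0 .
$$
Given $s_1,\dots,s_{t-1}$, put $I_t(s)=J_t(s_{1:t-1},s)-J_{t-1}(s_{1:t-1})$. Define $\Phi_t$ by (3), with $I_t$ and $\alpha_t$ in place of $I$ and $\alpha$, and set
$$
s_t=\arg\min_{s>0}\Phi_t(s),\qquad v_t=\frac{\alpha_t}{s_t}-r.\tag{4}
$$
The limits always exist along a subsequence. The minimizer is unique for all but countably many $\alpha_t$, and $v_t$ is then the limiting risk of the exact filter for (2). See Remark S1.

The optimal filter keeps one vector per stage. Below, $[\mu]$ is a rounding of $\mu$ to $O(p\log p)$ bits, specified in the Appendix.

**Algorithm 2** (Analysis-mean filter) For $t=1,\dots,T$, do steps 1–3.

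1. (Subsampling) Keep the first $n_t$ rows of $D_t$. The number $n_t=N_t-O(\sqrt{p\log p})$ is fixed in advance by Lemma S3.
2. (Analysis) Compute the conditional mean $\mu_t$ of $x_t$ given these rows and $m_1,\dots,m_{t-1}$.
3. (Compression) Output $m_t=[\mu_t]$ and append it to the memory.

The next proposition summarizes Theorem S1.

**Proposition 1.** *Under the standing assumptions, suppose that the limits $J_t$ exist and the minimizers in (4) are unique. Then, for every $t\le T$:*

1. *Every filter with $o(p^2)$ bits has risk at least $v_t-o(1)$.*
2. *Algorithm 2 uses $O(p\log p)$ bits and has risk $v_t+o(1)$.*
3. *The experiments $m_{1:t}$ and $w_{1:t}$ can each be simulated from the other, with an error of $o(p)$ in the relative entropy of the joint law with $\omega$.*
4. *The memories of every filter with $o(p^2)$ bits satisfy $I(\omega;M_{1:t}\mid m_{1:t})=o(p)$.*

**Remark 1.** In this setting, particles beyond the past means add only $o(p)$ nats about the trajectory, as long as the memory is subquadratic. By a diagonal argument, lowering the risk by any fixed amount below $v_t$ requires at least $cp^2$ bits, for some $c>0$.

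### 3.3 Data Assimilation with Nonlinear Measurement Equation

The proof does not use the Markov property. It therefore applies to $y_t=H_t\varphi_t(x_t)+\eta_t$, where $\varphi_t:\mathbb R^p\to\mathbb R^p$ has a bounded Lipschitz constant and $\|\varphi_t(0)\|^2=O(p)$. One replaces $x_t$ by $\varphi_t(x_t)$ in (2), in Algorithm 2 and in the risk. This covers correlated Gaussian designs and states that are only partly observed. Parts 3 and 4 still concern the entire hidden trajectory.

## 4 Consequences for Dynamic Learning Problems

### 4.1 Uncertainty Quantification

Suppose that a filter outputs a particle, and let $\tilde\pi_t$ be its conditional law given $D_{1:t}$. Let $R_t^*$ be the risk of the exact filter $\pi(x_t\mid D_{1:t})$, and let $W_2$ be the second-order Wasserstein distance.

**Proposition 2.** *Under the assumptions of Proposition 1, every filter with $o(p^2)$ bits satisfies*
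$$
p^{-1}E\,W_2^2\big(\tilde\pi_t,\pi(x_t\mid D_{1:t})\big)\ge v_t-R_t^*-o(1).
$$

The next subsection shows that $v_t-R_t^*$ can be arbitrarily large. In that case no small-ensemble method approaches the filtering distribution. This does not conflict with a convergence theorem that allows a sufficiently large ensemble.

### 4.2 Unstable Linear Dynamics

**Proposition 3.** *Under the standing assumptions, let $g(x)=Fx$ with $F$ normal, $U_t=qI$ with $q>0$, and $\alpha_t=\alpha$. Suppose that the empirical law of the eigenvalues of $FF^\top$ converges to $\nu$. Then Proposition 1 applies, and $v_t=\int P_t\,d\nu$, where $P_0=0$ and*
$$
\frac1{P_t(\lambda)}=\frac1{\lambda P_{t-1}(\lambda)+q}+\frac{\alpha}{r+v_t}.\tag{5}
$$
*The sequence $v_t$ is nondecreasing. It is bounded if and only if*
$$
\alpha>\alpha_c:=\int(1-\lambda^{-1})_+\,\nu(d\lambda).
$$
*In contrast, the Kalman filter satisfies $\sup_t\limsup_pR_t^*<\infty$ for every $\alpha>0$.*

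For example, let $F=2I$. A filter with subquadratic memory needs more than $3p/4$ measurements per stage to avoid divergence. Any positive fraction of $p$ suffices for the Kalman filter. Here divergence refers to letting $p\to\infty$ and then $t\to\infty$.

### 4.3 Online Learning with Mini-Batches

A *one-pass filter* splits each stage in advance into mini-batches of maximal size $o(p)$ and reads each of them once. It carries $o(p^2)$ bits between consecutive mini-batches. It outputs $\hat x_t$ on reading the last mini-batch of stage $t$.

Define $\bar s_t$ recursively by
$$
\alpha_t=r\bar s_t+2\bar I_t(\bar s_t),\qquad \bar I_t(s)=J_t(\bar s_{1:t-1},s)-J_{t-1}(\bar s_{1:t-1}).\tag{6}
$$

**Proposition 4.** *Under the standing assumptions, suppose that the limits $J_t$ exist.*

1. *Every one-pass filter has risk at least $2\bar I_t'(\bar s_t+)-o(1)$. Some one-pass filter has risk at most $2\bar I_t'(\bar s_t-)+o(1)$.*
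2. *The end-of-stage memories of a one-pass filter satisfy $I(\omega;M_{1:t})\le\frac12\sum_{u\le t}N_u+o(p)$.*
3. *Suppose also that $g$ is injective and $C^1$, $|\det\nabla g|\ge e^{\beta p}$ with $\beta>0$, $U_t\succeq qI$ with $q>0$, and $\alpha_t=\alpha$. Then every one-pass filter has risk at least $q\,e^{2\beta(t-1)-\alpha t}-o(1)$. For $g(x)=e^\beta x$ and $U_t=qI$, the optimal limiting risk is bounded in $t$ whenever $\alpha>2\beta$.*

Thus a one-pass filter needs two measurements for each nat of volume expansion, however small the fixed noise level $r$ is. This resembles the data-rate theorem of control theory (Nair and Evans, 2004). Here the bottleneck is the memory rather than the capacity of a channel.

## 5 Discussion

For Lipschitz dynamics with Gaussian noise and Gaussian designs, and under the conditions of Proposition 1, the best use of subquadratic memory is described by one signal-to-noise ratio per stage.

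The result has three main limitations. First, the design is dense and random. A measurement matrix that selects coordinates can be stored cheaply, and our lower bound does not apply to it. Second, the horizon is fixed as $p\to\infty$, and an error of $o(p)$ in relative entropy does not control individual coordinates. Third, Algorithm 2 evaluates exact conditional means, and we make no claim about its running time.

It remains open to determine the optimal risk with $B=cp^2$ bits for a fixed $c>0$.

# Appendix

Section A proves the main theorem, and Section B proves Propositions 2–4. Constants $c,C>0$ do not depend on $p$, and logarithms are natural.

## A Proof of the White-Noise Equivalence

We work under the following conditions.

- **(A.1)** $x_t=\Psi_t(\omega)\in\mathbb R^p$, where $\omega$ has a standard Gaussian law $\gamma$ on a Euclidean space. Each $\Psi_t$ is $L$-Lipschitz and $E\|x_t\|^2\le L^2p$. Both $L$ and $T$ are fixed.
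- **(A.2)** $y_t=H_tx_t+\eta_t$. The entries of the $H_t$ are $N(0,1/p)$ and those of the $\eta_t$ are $N(0,r)$, all independent of each other and of $\omega$. Moreover $r>0$ and $N_t/p\to\alpha_t\in(0,\infty)$.
- **(A.3)** (i) The limits $J_t$ exist on $[0,\infty)^t$. (ii) Each $\Phi_t$ has a unique minimizer.

System (1) satisfies (A.1) under the standing assumptions. Gaussian concentration and the Gaussian Poincaré inequality give
$$
P(\|x_t\|>L\sqrt p+u)\le e^{-u^2/2L^2},\quad Ee^{c\|x_{1:T}\|^2}\le e^{Cp},\quad \operatorname{Var}\|x_t\|^2\le Cp.\tag{S1}
$$
To form $[\mu]$, project $\mu$ onto the ball of radius $2L\sqrt p$ and round each coordinate toward zero to a multiple of $1/p$. There are $e^{O(p\log p)}$ possible values.

We use three published results.

- **I-MMSE formula** (Guo, Shamai and Verdú, 2005). If $E\|x\|^2<\infty$ and $\xi$ is independent standard Gaussian noise, then
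$$\tfrac{d}{ds}I(x;\sqrt s\,x+\xi\mid\mathcal G)=\tfrac12E\|x-E[x\mid\mathcal G,\sqrt s\,x+\xi]\|^2 .$$
The right side is nonincreasing in $s$.
- **Talagrand's inequality** (1996). For every law $\nu$, $W_2^2(\nu,N(0,\sigma^2I))\le2\sigma^2\,\mathrm{KL}(\nu\|N(0,\sigma^2I))$.
- **Gordon's inequality** (1985; see Thrampoulidis, Oymak and Hassibi, 2015). Let $Z\in\mathbb R^{n\times k}$, $\zeta_0\in\mathbb R$, $\zeta_1\in\mathbb R^n$ and $\zeta\in\mathbb R^k$ be independent and standard Gaussian. For any real function $\psi$ on a finite subset of $\mathbb R^k$,
$$E\min_b\{\|Zb\|+\zeta_0\|b\|+\psi(b)\}\ge E\min_b\{\|\zeta_1\|\|b\|+\langle\zeta,b\rangle+\psi(b)\}.$$

We also use the entropy inequality $\mathrm{KL}(P\|Q)\ge E_Pf-\log E_Qe^f$, Kantorovich duality, and measurable selection of optimal couplings (Villani, 2009, Theorem 5.10 and Corollary 5.22).

**Remark S1.** By the I-MMSE formula, $p^{-1}I(\omega;w_{1:t})$ is nondecreasing, concave and $L^2/2$-Lipschitz in each $s_u$. Hence (A.3)(i) holds along a subsequence.

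The function $\Phi_t$ is continuous and tends to infinity at $0$ and $\infty$. Its minimizers are those of $2I_t(s)+rs-\alpha_t\log s$. The minimum of this expression is concave in $\alpha_t$, and each minimizer $s$ supplies the supergradient $-\log s$. So the minimizer is unique for all but countably many $\alpha_t$.

A concave function plus a smooth one cannot have a minimum at a kink. Thus $I_t$ is differentiable at $s_t$, and
$$
\alpha_t=s_t\{r+2I_t'(s_t)\}.\tag{S2}
$$
Derivatives of convergent concave functions converge wherever the limit is differentiable. Hence $v_t=2I_t'(s_t)$ is the limiting white-noise risk.

Write $Q_t$ for the law of $(\omega,w_{1:t})$ under (2), and $\rho_{w_{1:t}}$ for the corresponding posterior of $\omega$. Write $\pi_{\mathcal G}$ for the actual conditional law of $\omega$ given $\mathcal G$.

The first lemma uses the regularity of Gaussian convolutions in the manner of Polyanskiy and Wu (2016).

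**Lemma S1.** *Let $\hat w=\hat w_{1:t-1}$ satisfy $\mathrm{KL}(P_{\omega,\hat w}\|Q_{t-1})=o(p)$, and let $\xi\sim N(0,I_p)$ be independent of $(\omega,\hat w)$. Put*
$$j(s)=\log\frac{d\rho_{\hat w,\sqrt s\,x_t+\xi}}{d\gamma}(\omega),$$
*where the posterior uses the ratios $(s_{1:t-1},s)$. Then, for each fixed $\bar s$,*
$$E\sup_{0\le s\le\bar s}\big|j(s)-pJ_t(s_{1:t-1},s)\big|=o(p).$$

*Proof.* Put $X=x_{1:t}$, $A_sX=(\sqrt{s_1}x_1,\dots,\sqrt s\,x_t)$ and $W=(\hat w,\sqrt s\,x_t+\xi)$. With $E'$ denoting expectation over an independent copy $X'$,
$$
j(s)=-\tfrac12\|W-A_sX\|^2-\log E'e^{-\|W-A_sX'\|^2/2}.
$$
By Jensen's inequality, $d\rho_W/d\gamma\le e^{C(p+\|W\|^2)}$. The entropy inequality and (S1) then give $\int\|X'\|^2d\rho_W\le C(p+\|W\|^2)$.

Regard $j(s)$ as a function of $Y=(X,\hat w,\xi)$. By the last bound, its gradient has norm at most $C(\sqrt p+\|Y\|)$. Its derivative in $\sqrt s$ is at most $C(p+\|Y\|^2)$ in absolute value.

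Let $Y^\circ$ be the version of $Y$ in which $(\omega,\hat w)\sim Q_{t-1}$. It is a $C$-Lipschitz image of a standard Gaussian vector, and $E\|Y^\circ\|^2\le Cp$. At $Y^\circ$, the function $j(s)$ has mean $pJ_t+o(p)$ and, by the Poincaré inequality, variance $O(p)$.

Apply Talagrand's inequality to the vector $(\omega,(\hat w_u-\sqrt{s_u}x_u)_{u<t},\xi)$. This couples $Y$ and $Y^\circ$ with $E\|Y-Y^\circ\|^2=o(p)$. The gradient bound now gives the assertion for each fixed $s$. The derivative bound extends it from a fine finite grid to $[0,\bar s]$. ∎

In Lemmas S2–S4 we fix a stage and write $x=x_t$ and $\alpha=\alpha_t$. The random element $\mathcal G$ is arbitrary. The data $D^n=(H,y)$ are the first $n$ of an infinite sequence of measurements of $x$, whose designs and noises are independent of $(\omega,\mathcal G)$.

The next bound is a form of the interpolation of Guerra (2003), used for linear models by Barbier et al. (2020).

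**Lemma S2.** *If $n/p\to\alpha$ and $s>0$ is fixed, then*
$$
I(\omega;D^n\mid\mathcal G)\le I(\omega;\sqrt s\,x+\xi\mid\mathcal G)+\frac p2\Big\{rs-\alpha+\alpha\log\frac\alpha{rs}\Big\}+o(p).
$$

*Proof.* Let $f_k(u)=I(\omega;D^k,\sqrt u\,x+\xi\mid\mathcal G)$. Then $f_k'(u)=pv/2$, where $v\in[0,L^2]$ is the Bayes risk given $(\mathcal G,D^k,\sqrt u\,x+\xi)$. The Gaussian maximum-entropy bound and Jensen's inequality give
$$
f_{k+1}(u)-f_k(u)\le\tfrac12\log(1+v/r)\le\kappa+\frac sn f_k'(u).\tag{S3}
$$
Here $\kappa=\frac12\{\log\frac n{prs}-1+\frac{prs}n\}$ is the maximum over $v>-r$ of $\frac12\log(1+v/r)-spv/(2n)$.

Let $\bar f_k(u)$ be the average of $f_k$ over $[u,u+p^{-1/2}]$. Averaging (S3), and using $|\bar f_k''|\le Cp^{3/2}$, gives
$$\bar f_{k+1}(u)\le\bar f_k(u+s/n)+\kappa+Cp^{-1/2}.$$
Iterating, $f_n(0)\le\bar f_n(0)\le\bar f_0(s)+n\kappa+C\sqrt p\le f_0(s)+n\kappa+C\sqrt p$. ∎

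The following is a pinning argument in the spirit of Montanari (2008).

**Lemma S3.** *Let $\Sigma_n=\operatorname{Cov}(x\mid\mathcal G,D^n)$. Any $k$ consecutive nonnegative integers contain an $n$ with $E\|\Sigma_n\|_F\le Cp/\sqrt k$.*

*Proof.* Let $h$ be the next design row and write $\Sigma=\Sigma_n$. The best linear update using this row lowers the squared error by $\|\Sigma h\|^2/(r+h^\top\Sigma h)$. Given $\Sigma$,
$$
E\|\Sigma h\|^2=\frac{\|\Sigma\|_F^2}{p},\qquad E\big[\|\Sigma h\|^2h^\top\Sigma h\big]\le\frac{3\|\Sigma\|_F^2\operatorname{tr}\Sigma}{p^2}.
$$
The Cauchy–Schwarz inequality therefore gives
$$
E\operatorname{tr}\Sigma_n-E\operatorname{tr}\Sigma_{n+1}\ge E\frac{\|\Sigma_n\|_F^2/p}{r+3\operatorname{tr}\Sigma_n/p}.
$$
The left sides sum to at most $L^2p$, so one of them is at most $L^2p/k$. For that $n$, Cauchy–Schwarz gives $(E\|\Sigma_n\|_F)^2\le(r+3L^2)L^2p^2/k$. ∎

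The next lemma is where the memory bound enters. Its lower bound consists of the fit and Onsager terms of the Thouless–Anderson–Palmer free energy. Subag (2018) uses a related concentration idea for spin glasses.

**Lemma S4.** *Let $B=o(p^2)$ and $\delta=(B+p\log p)/p^2$. Suppose that $n/p\to\alpha$ and $E\|\Sigma_n\|_F\le C\sqrt p\,\delta^{-1/4}$. Let $M$ be a function of $(\mathcal G,D^n)$ with at most $2^B$ values. Put*
$$
\mu=E[x\mid\mathcal G,D^n],\quad m=[\mu],\quad \mathcal F=(\mathcal G,M,m),\quad V=\|x-m\|^2/p .
$$
*Then $E\|m-\mu\|^4\to0$, $E|\langle m,x-m\rangle|=o(p)$, and*
$$
I(\omega;D^n\mid\mathcal F)\ge\frac n2E\log(1+V/r)+\frac1{2r}E\|y-Hm\|^2-\frac n2-o(p).\tag{S4}
$$

*Proof.* We have $\|m-\mu\|\le p^{-1/2}+(\|\mu\|-2L\sqrt p)_+$. Jensen's inequality and (S1) give the first assertion. The second follows from it and from
$$
E|\langle\mu,x-\mu\rangle|\le\big(E\|\mu\|^2\,E\|\Sigma_n\|_F\big)^{1/2}\le Cp^{3/4}\delta^{-1/8}\le Cp^{7/8}.
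$$

Since $H$ is independent of $\mathcal G$, counting the values of $(M,m)$ gives $I(H;\mathcal F)\le C\delta p^2$. Apply Talagrand's inequality conditionally on $\mathcal F$. This produces a matrix $G$, drawn from $(H,\mathcal F)$ with fresh randomness, such that:

- $G$ has independent $N(0,1/p)$ entries and is independent of $\mathcal F$;
- $\Delta=H-G$ satisfies $E\|\Delta\|_F^2\le C\delta p$.

Given $(\mathcal G,D^n,G)$, the state still has mean $\mu$ and covariance $\Sigma_n$. So the conditional mean of $\|\Delta(x-\mu)\|^2$ is
$$
\operatorname{tr}(\Delta^\top\Delta\Sigma_n)\le\|\Delta\|\,\|\Delta\|_F\|\Sigma_n\|_F=O_P(p\delta^{1/4}).
$$
This trace is also at most $\|\Delta\|^2\operatorname{tr}\Sigma_n$, which is $O(p)$ in $L^2$. Here we use that all moments of $\|H\|$ and $\|G\|$ are bounded. By uniform integrability, $E\|\Delta(x-\mu)\|^2=o(p)$.

The decomposition $\eta=(y-H\mu)-H(x-\mu)$ is orthogonal in $L^2$. Consequently
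$$
E\|G(x-m)\|^2=E\|H(x-\mu)\|^2+o(p)=nr-E\|y-Hm\|^2+o(p).\tag{S5}
$$

By data processing and the independence of $G$ and $\mathcal F$,
$$I(\omega;D^n\mid\mathcal F)\ge I(x;G\mid\mathcal F)=I(G;x,\mathcal F).$$
Apply the entropy inequality given $(x,\mathcal F)$, with $f=-\|G(x-m)\|^2/(2r)$. Under the unconditional law of $G$, the mean of $e^f$ is $(1+V/r)^{-n/2}$. Hence
$$
I(G;x,\mathcal F)\ge\frac n2E\log(1+V/r)-\frac1{2r}E\|G(x-m)\|^2 .
$$
Together with (S5), this proves (S4). ∎

We next put Gordon's inequality in the form of a coupling. Montanari and Zhou (2022) use that inequality for a related purpose, to obtain Wasserstein bounds on projections of Gaussian data.

**Lemma S5.** *Let $Z\in\mathbb R^{n\times k}$ be standard Gaussian. Let $\tau$ take finitely many values and be arbitrarily coupled with $Z$, and let $b=b(\tau)\in\mathbb R^k$. There is a coupling of $\tau$ with $\zeta\sim N(0,I_k)$ for which*
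$$
E\langle\zeta,b\rangle\le E\|Zb\|-\sqrt n\,E\|b\|+3\max\|b\| .
$$

*Proof.* Fix a function $\psi$ on the values of $b$. We have $E|\zeta_0|\le1$ and $E\big|\|\zeta_1\|-\sqrt n\big|\le\sqrt2$. So Gordon's inequality gives
$$
\begin{aligned}
E\|Zb\|+E\psi(b)&\ge E\min_{b'}\{\|Zb'\|+\psi(b')\}\\
&\ge E\min_{b'}\{\sqrt n\|b'\|+\langle\zeta,b'\rangle+\psi(b')\}-3\max\|b\| .
\end{aligned}
$$
Subtract $E\psi(b)$ and take the supremum over $\psi$. By Kantorovich duality, the right side becomes the minimum of $E\{\sqrt n\|b\|+\langle\zeta,b\rangle\}$ over couplings of $b$ and $\zeta$, less $3\max\|b\|$. Take a minimizing coupling, and draw $\tau$ from its conditional law given $b$. ∎

**Theorem S1.** *Assume (A.1)–(A.3) and fix $t\le T$. Let $M_{1:t}$ be the memories of any filter with $B=o(p^2)$, and let $m_{1:t}$ be the outputs of Algorithm 2.*

(a) *The risk of the filter at stage $t$ has limit inferior at least $v_t$. The risk of $m_t$ tends to $v_t$.*

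(b) *One can draw $\hat w_{1:t}$ from $m_{1:t}$ and independent randomness so that*
$$\mathrm{KL}(P_{\omega,\hat w_{1:t}}\|Q_t)+I(\omega;m_{1:t}\mid\hat w_{1:t})=o(p).$$

(c) *There is a Markov kernel which, applied to $w_{1:t}$ under $Q_t$, gives an output $\tilde M$ with $\mathrm{KL}(P_{\omega,M_{1:t}}\|P_{\omega,\tilde M})=o(p)$.*

(d) *$I(\omega;m_{1:t})=pJ_t(s_{1:t})+o(p)$ and $I(\omega;M_{1:t}\mid m_{1:t})=o(p)$.*

(e) *$p^{-1}I(x_1;D_1)\to\Phi_1(s_1)$.*

*Proof.* We construct random elements $\mathcal G_t$, starting from the seed $\mathcal G_0=\mathsf U$. Each $\mathcal G_t$ contains $\mathcal G_{t-1}$, the memory $M_t$ and a vector $\hat w_t$. It is built from $\mathcal G_{t-1}$, measurements of $x_t$ and fresh randomness. We prove by induction that
$$
\mathrm{KL}(P_{\hat w_{1:t}}\|Q_{w_{1:t}})+E\,\mathrm{KL}(\pi_{\mathcal G_t}\|\rho_{\hat w_{1:t}})=o(p),\tag{S6}
$$
where $Q_{w_{1:t}}$ is the marginal of $Q_t$. By the chain rule, the left side equals
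$$
\mathrm{KL}(P_{\omega,\hat w_{1:t}}\|Q_t)+I(\omega;\mathcal G_t\mid\hat w_{1:t}).\tag{S7}
$$
It vanishes for $t=0$. Assume (S6) at $t-1$, and abbreviate $\mathcal G=\mathcal G_{t-1}$, $\hat w=\hat w_{1:t-1}$, $x=x_t$ and $\alpha=\alpha_t$.

*Step 1: the information in the new data.* Let $\delta$ be as in Lemma S4 and put $k=\lceil\sqrt\delta\,p\rceil=o(p)$. Use Lemma S3 to choose $n\in[N_t,N_t+k)$. The extra rows are independent auxiliary measurements, which the filter ignores. Define $\mu$, $m$, $\mathcal F$ and $V$ as in Lemma S4, with $M=M_t$.

Put $i(s)=j(s)-j(0)$, with $j$ from Lemma S1. By (S7) that lemma applies, and
$$
E\sup_{s\le\bar s}|i(s)-pI_t(s)|=o(p).\tag{S8}
$$
Replacing the predictive density of $\sqrt s\,x+\xi$ given $\mathcal G$ by any other density increases the expected log-likelihood ratio. Using the white-noise predictive density given $\hat w$, we get $I(\omega;\sqrt s\,x+\xi\mid\mathcal G)\le E\,i(s)$. Lemma S2 at $s=s_t$ now gives
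$$
I(\omega;D^n\mid\mathcal G)\le p\,\Phi_t(s_t)+o(p).\tag{S9}
$$

*Step 2: coupling the memory with white noise.* Let $S$ be either $\alpha/(r+V)$ or the constant $s_t$. In both cases $0<S\le\alpha/r$.

Conditionally on $(\omega,\mathcal G)$, the matrix $Z=(\sqrt pH,\eta/\sqrt r)\in\mathbb R^{n\times(p+1)}$ is standard Gaussian. Take $\tau=(M,m)$ and $b=\sqrt S\,(x-m,\sqrt{pr})$. Then
$$
Zb=\sqrt{Sp}\,(y-Hm),\qquad\|b\|^2=Sp(r+V),\qquad\max\|b\|\le C(\|x\|+\sqrt p).
$$
Apply Lemma S5 conditionally on $(\omega,\mathcal G)$, and let $\xi$ consist of the first $p$ coordinates of $\zeta$. In the resulting coupling, $(\omega,\mathcal F)$ keeps its original law. The vector $\xi$ is standard Gaussian and independent of $(\omega,\mathcal G)$.

The last coordinate of $\zeta$ contributes $O(\sqrt p)$ to $E\langle\zeta,b\rangle$. Also $\sqrt{Sp}\,\|y-Hm\|\le\|y-Hm\|^2/(2r)+Spr/2$. Therefore
$$
E\sqrt S\langle\xi,x-m\rangle\le\frac{E\|y-Hm\|^2}{2r}+E\Big\{\frac{Spr}2-\sqrt{nSp(r+V)}\Big\}+C\sqrt p.\tag{S10}
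$$
Here $E\|y-Hm\|^2$ is evaluated in the original model.

*Step 3: comparing the posteriors.* In this coupling put $w'=\sqrt S\,x+\xi$ and
$$K=E\,\mathrm{KL}(\pi_{\mathcal F}\|\rho_{\hat w,w'})\ge0,$$
where the last observation is treated as having ratio $S$.

At a point $\omega'$ with $x'=\Psi_t(\omega')$, the function $\log(d\rho_{\hat w,w'}/d\rho_{\hat w})$ equals $\sqrt S\langle w',x'\rangle-S\|x'\|^2/2$ up to an additive constant. Its value at $\omega$ is $i(S)$. With $\bar m=E[x\mid\mathcal F]$, it follows that
$$
\mathrm{KL}(\pi_{\mathcal F}\|\rho_{\hat w,w'})=\mathrm{KL}(\pi_{\mathcal F}\|\rho_{\hat w})-i(S)+\sqrt S\langle w',x-\bar m\rangle-\frac S2\big(\|x\|^2-E[\|x\|^2\mid\mathcal F]\big).
$$
We take expectations term by term.

- The first term gives $I(\omega;\mathcal F\mid\mathcal G)+E\,\mathrm{KL}(\pi_{\mathcal G}\|\rho_{\hat w})$. The second summand is $o(p)$ by induction. The first equals $I(\omega;D^n\mid\mathcal G)-I(\omega;D^n\mid\mathcal F)$.
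- By (S8), $E\,i(S)=pE\,I_t(S)+o(p)$. The supremum in (S8) permits $S$ to be random.
- We have $E\|\bar m-m\|^2\le E\|\mu-m\|^2\to0$ and $E|\langle m,x-m\rangle|=o(p)$. So the third term gives $E\{SpV+\sqrt S\langle\xi,x-m\rangle\}+o(p)$.
- The last term contributes $O(\sqrt p)$, by (S1).

Insert (S4) and (S10). The terms $E\|y-Hm\|^2/(2r)$ cancel, leaving
$$
0\le K\le I(\omega;D^n\mid\mathcal G)-pE\,\Lambda(S,V)+o(p),\tag{S11}
$$
where
$$
\Lambda(s,v)=I_t(s)+\frac\alpha2\log\Big(1+\frac vr\Big)-\frac\alpha2+\sqrt{\alpha s(r+v)}-sv-\frac{rs}2 .
$$
Direct substitution shows that $\Lambda(s,v)=\Phi_t(s)$ whenever $s(r+v)=\alpha$.

*Step 4: identifying the risk.* First take $S=\alpha/(r+V)$. By (S9) and (S11), $E\,\Phi_t(S)\le\Phi_t(s_t)+o(1)$. Since the minimizer is unique, $S\to s_t$ in probability. Hence $V\to v_t$ in probability, and also in $L^1$ because $V$ is bounded in $L^2$. We have obtained
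$$
p^{-1}E\|x-\mu\|^2\to v_t,\qquad p^{-1}I(\omega;D^n\mid\mathcal G)\to\Phi_t(s_t).\tag{S12}
$$

*Step 5: closing the induction.* Now take $S=s_t$. As $V\to v_t$ in $L^1$, we have $E\Lambda(s_t,V)\to\Phi_t(s_t)$. So (S9) and (S11) give $K=o(p)$.

Return to the original model. Using fresh randomness, draw $\hat w_t$ from the conditional law that $w'$ has given $\mathcal F$ in this second coupling. Set $\mathcal G_t=(\mathcal F,\hat w_t)$.

Then $\pi_{\mathcal G_t}=\pi_{\mathcal F}$, and $(\mathcal F,\hat w_t)$ has the law of $(\mathcal F,w')$. The second term of (S6) is therefore $K$. Moreover, $(\hat w,\hat w_t)$ has the law of $(\hat w,\sqrt{s_t}\,x+\xi)$ with $\xi$ independent of $(\omega,\hat w)$. By data processing, the first term of (S6) is at most $\mathrm{KL}(P_{\omega,\hat w}\|Q_{t-1})=o(p)$. This proves (S6) at stage $t$.

*Step 6: conclusions.* The output of the filter is a function of $(\mathcal G,D^n)$. So (S12) gives the lower bound in (a).

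For Algorithm 2, run the same induction with no seed, with $B=0$ and $M$ constant, and with $n=n_t\in(N_t-k,N_t]$ chosen by Lemma S3. The vectors $\hat w_u$ are drawn from the stored means using independent randomness. Conditioning on them therefore does not change $\mu$, and the vectors $m$ are exactly the outputs of Algorithm 2. This proves the rest of (a), and (S7) gives (b).

For (c), use the conditional law of $M_{1:t}$ given $\hat w_{1:t}$ as the kernel. The resulting relative entropy is at most (S7).

For (d), note that
$$I(\omega;\mathcal G_t)=E\,\mathrm{KL}(\pi_{\mathcal G_t}\|\rho_{\hat w_{1:t}})+E\log\frac{d\rho_{\hat w_{1:t}}}{d\gamma}(\omega)=pJ_t(s_{1:t})+o(p).\tag{S13}$$
The last equality uses Lemma S1 at the next stage with $s=0$; when $t=T$, set $x_{T+1}=0$. For Algorithm 2, the left side is $I(\omega;m_{1:t})$. Running the given filter and Algorithm 2 side by side is again a filter with $o(p^2)$ bits. Hence $I(\omega;M_{1:t},m_{1:t})\le pJ_t(s_{1:t})+o(p)$, and subtraction proves (d).

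Finally, (e) follows from (S12) at $t=1$. Indeed, by (S3), changing the number of rows by $o(p)$ changes the information by $o(p)$. ∎

## B Proofs of Propositions 2–4

*Proof of Proposition 2.* It suffices to consider subsequences along which $E\,W_2^2=O(p)$. On these, the second moment of the particle is $O(p)$.

Run $k$ copies of the filter with independent seeds and average their particles. For fixed $k$, this uses $o(p^2)$ bits. The means of two laws differ by at most their $W_2$ distance, so the average has risk at most $R_t^*+p^{-1}E\,W_2^2+C/k$. Apply Theorem S1(a) and let $k\to\infty$. ∎

*Proof of Proposition 3.* Since $F$ is normal, the forecast and analysis covariances for (2) are functions of $FF^\top$. At an eigenvalue $\lambda$ they are
$$P_t^-=\lambda P_{t-1}+q,\qquad P_t=\frac{P_t^-}{1+s_tP_t^-}.$$
Thus the limits $J_t$ exist, and $I_t(s)=\frac12\int\log(1+sP_t^-)\,d\nu$. Equation (S2) becomes
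$$
\alpha=rs+\int\frac{sP_t^-}{1+sP_t^-}\,d\nu.\tag{S14}
$$
Its right side is strictly increasing in $s$. This proves uniqueness and (5). Induction from $P_0=0$ shows that $P_t$ is nondecreasing and $s_t$ is nonincreasing.

For $s>0$, let $z_s(\lambda)$ be the unique root in $(0,1)$ of $z/(1-z)=\lambda z+qs$. It exceeds $(1-\lambda^{-1})_+$ and tends to this value as $s\to0$.

If $v_t$ is bounded, then $s_t\to s>0$ and $s_tP_t\to z_s$. By (S14), $\alpha=rs+\int z_s\,d\nu>\alpha_c$.

Conversely, if $\alpha>\alpha_c$, choose $s>0$ with $rs+\int z_s\,d\nu\le\alpha$. Whenever $P_{t-1}\le z_s/s$, (S14) gives $s_t\ge s$, and hence $P_t\le z_s/s$. By induction $v_t$ is bounded.

It remains to bound the Kalman risk. Let $\Pi$ project onto the eigenspaces of $FF^\top$ with $\lambda\ge1/4$. It commutes with $F$, and $(I-\Pi)x_t$ has covariance at most $(4q/3)I$ for all $t$.

Fix an integer $k>2/\alpha$. For $t\ge k$, stacking the last $k$ stages gives observations $A\Pi x_t+e$. The blocks of $A$ are $H_{t-l}F^{-l}\Pi$, $0\le l<k$, with the inverse taken on the range of $\Pi$. We have $E\|e\|^2\le Cp$ uniformly in $t$.

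For a unit vector $z$ in that range, $Az$ has at least $2p$ independent Gaussian coordinates, each with variance at least $c/p$. So $P(\|Az\|\le2\epsilon)\le(C\epsilon)^{2p}$ for small $\epsilon$. Also $\|A\|\le C$ except with exponentially small probability. A union bound over an $\epsilon/C$-net, of size at most $(C/\epsilon)^p$, now applies. For a small constant $\epsilon$, it shows that the least singular value of $A$ on the range of $\Pi$ is at least $\epsilon$, except with exponentially small probability.

Use least squares on this event and zero otherwise. The event is independent of $x_t$, so the limiting risk is bounded uniformly in $t\ge k$. The finitely many earlier stages have bounded risk by (A.1). The Kalman filter does at least as well. ∎

*Proof of Proposition 4.* Split each stage into $k$ substages with the same state. Choose their rates $a_1,\dots,a_k$ successively, each within $\alpha_t/k^2$ of $\alpha_t/k$, avoiding the countable exceptional sets of Remark S1.

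For lower bounds, choose rates above $\alpha_t/k$, group consecutive mini-batches, and pad the last substage with unused rows. For the upper bound, choose rates below $\alpha_t/k$ and discard the surplus. White-noise observations of the same state add their ratios, so Theorem S1 applies to the refined system.

Let $\sigma_1,\dots,\sigma_k$ be the ratios within stage $t$, and let $S_l=\sigma_1+\dots+\sigma_l$. Let $I^{(k)}$ be the function $I_t$ formed with the total ratios of the earlier stages. By (S2),
$$a_l=\sigma_l\{r+2(I^{(k)})'(S_l)\},\qquad\text{so that}\qquad\sigma_l\le a_l/r=O(1/k).$$
Summing over $l$ gives a Riemann sum of a bounded monotone function. Hence
$$rS_k+2I^{(k)}(S_k)=\alpha_t+O(1/k).$$

By induction on $t$ and continuity of $J_t$, we get $I^{(k)}\to\bar I_t$ and $S_k\to\bar s_t$ as $k\to\infty$. The optimal risk in the refined system is $2(I^{(k)})'(S_k)$. By concavity, its limit points lie in $[2\bar I_t'(\bar s_t+),2\bar I_t'(\bar s_t-)]$. This proves the lower bound in part 1. For the upper bound, use Algorithm 2 and let $k$ grow slowly enough with $p$.

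By (S13), $\limsup_p p^{-1}I(\omega;M_{1:t})\le J_t(\bar s_{1:t})$. Summing (6) gives $J_t(\bar s_{1:t})\le\frac12\sum_{u\le t}\alpha_u$, which proves part 2.

For part 3, let $\mathsf h$ denote differential entropy in the white-noise model. We have $\mathsf h(x_1)\ge\frac p2\log(2\pi eq)$. A change of variables gives
$$\mathsf h(x_u\mid w_{1:u-1})\ge\mathsf h(x_{u-1}\mid w_{1:u-1})+\beta p .$$
Observing $w_u$ lowers this entropy by $I(\omega;w_u\mid w_{1:u-1})$. By the Gaussian maximum-entropy bound, the white-noise risk at stage $t$ is therefore at least
$$q\exp\{2\beta(t-1)-2I(\omega;w_{1:t})/p\}.$$
Use the ratios $(\bar s_{1:t-1},\bar s_t+\epsilon)$. By the I-MMSE formula and concavity, the limit superior of this risk is at most $2\bar I_t'(\bar s_t+)$. Letting $\epsilon\to0$, and using part 1 and $2J_t(\bar s_{1:t})\le\alpha t$, proves the lower bound.

Finally, let $g(x)=e^\beta x$, $U_t=qI$ and $\epsilon=(\alpha-2\beta)/2>0$. By (6), the optimal limiting risk $P_t$ satisfies
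$$P_t=(e^{2\beta}P_{t-1}+q)\,e^{r\bar s_t-\alpha},\qquad P_t\le1/\bar s_t .$$
Use the first relation if $r\bar s_t\le\epsilon$, and the second otherwise. Then $P_t\le\max\{e^{-\epsilon}P_{t-1}+q,\ r/\epsilon\}$, so $P_t$ is bounded. ∎
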